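\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm}

\makeatletter
\renewcommand{\fnum@algorithm}{\fname@algorithm}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\alg}{\texttt{PinnedWinnow}}

\begin{document}

\title{Differentially Private Tracking of Moving Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an efficient $(\eps,\delta)$-differentially private algorithm that maintains a public map of a moving polygonal region, using location reports chosen by an adversary who sees the map. On the grid $\{0,\dots,d\}^2$, for every constant $\xi>0$, the map disagrees with at most $(2+\xi)\OPT+\tilde O\left(\frac{1}{\eps}K\log^{3.5}d\right)$ reports. Here $K$ is the number of cells that ever appear in a triangulation of the region, and $\OPT$ is the number of false reports. The dependence on $K$ and $\eps$, and the constant $2$, are optimal. Even for a stationary $k$-gon, the best previous bound that we know of grows as $k^{1.5}$ and takes time exponential in $k$.
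\end{abstract}

\section{Introduction}

Kaplan, Mansour, Matias and Stemmer~\cite{KMMS19} showed that polygons with $k$ edges can be learned efficiently and with differential privacy~\cite{DMNS06} from a number of examples nearly linear in $k$. One of their motivating tasks was to outline a flood or a fire from the reports of people on the ground, without exposing where anyone is.

Their learner draws a single map from a single i.i.d.\ sample. Floods and fires move, however, so the map has to be redrawn and republished. The reports also stop being i.i.d.\ once a map is public, since people are most likely to write in from places where it is wrong. This leads us to ask:
\begin{center}
\emph{How many corrections does it take to keep a public map of a moving polygon right,\\ if every correction must remain private?}
\end{center}

We model this as a game of $T$ rounds over a domain $X$. In round $t$ a \emph{tracker} publishes a map $f_t:X\to\{0,1\}$. An adversary, who has seen $f_1,\dots,f_t$, then submits a report $(p_t,\sigma_t)\in X\times\{0,1\}$. The round is a \emph{mistake} if $f_t(p_t)\ne\sigma_t$. Privacy is required of the whole sequence of maps.

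\begin{definition}[\cite{DMNS06,JRSS23}]\label{def:dp}
Consider an adversary that, in one round of its choice, submits two reports instead of one. In world $0$ the tracker receives the first and in world $1$ the second. The tracker is \emph{$(\eps,\delta)$-differentially private} if for every such adversary and every event $F$ in its view,
$$\Pr\nolimits_{0}[F]\le e^{\eps}\cdot\Pr\nolimits_{1}[F]+\delta.$$
\end{definition}

We show that each triangle that ever appears in the region costs only a polylogarithmic number of mistakes. This holds however complicated the rest of the region is, and even if the triangle moves in every round.

\subsection{A Non-Private Tracker and Existing Techniques}

Without privacy, the task can be solved by Littlestone's Winnow~\cite{Lit88}. Keep a weight for every possible triangle, and mark a point as flooded if the triangles that contain it have a large total weight. After a false negative, multiply their weights by a constant, and after a false positive, divide them by it. Each true triangle is promoted only logarithmically many times, so the number of mistakes is nearly linear in the number of true triangles. Auer and Warmuth~\cite{AW98} extended Winnow to changing targets, and Maass and Warmuth~\cite{MW98} showed how to maintain exponentially many geometric weights implicitly.

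The weights reveal the reports. A standard remedy is to publish only samples drawn according to the weights~\cite{GGHRW14,AFKT23,BF26}. An old report keeps influencing all later samples, so one pays for composition over the whole execution. In this way Asi et al.~\cite{AFKT23} learn any finite class $C$ with $\tilde O(\log^{1.5}|C|/\eps)$ mistakes against an \emph{oblivious} adversary, which fixes its reports in advance. For a stationary $k$-gon this gives $\tilde O((k\log d)^{1.5}/\eps)$ mistakes, using an enumeration of all $k$-gons. The private Winnow of Bun and Fang~\cite{BF26}, also for oblivious adversaries, has a mistake bound that grows as $k^6/\eps^4$ on unions of $k$ sets.

Private online learners for general Littlestone classes have a polynomial dependence on the dimension against oblivious adversaries~\cite{Lyu25}, and a doubly exponential one against adaptive adversaries~\cite{LWY25}; both build on~\cite{GL21}. A nearly linear dependence was recently obtained for learning from an i.i.d.\ sample~\cite{MY26}. See~\cite{KMMNS23,San26} for a weaker model, in which each user receives a prediction and no map is published.

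The set cover learner of~\cite{KMMS19}, following Gupta et al.~\cite{GLMRT10}, avoids composition by deleting an example once a selected set covers it. More generally, one can delete an example once it has used up its own privacy budget~\cite{KMS21,FZ21}. The difficulty in our setting is that Winnow cannot afford to forget. A few negative reports may be all that holds down an enormous family of wrong triangles. If the adversary exhausts their budgets, the whole family comes back, and the progress of the algorithm is undone.

\subsection{Our Results}

We describe the region by a triangulation whose vertices move at constant velocities, and whose cells (triangles, edges and vertices) may be created and destroyed at any time. Its \emph{size} $K$ is the total number of cells that ever exist. A stationary polygon with $k$ edges, possibly with holes and several components, has size $O(k)$. Attaching a triangle, removing one, or flipping a diagonal adds $O(1)$ to the size.

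\begin{theorem}[informal]\label{thm:intro}
For every constant $\xi>0$ there is an efficient $(\eps,\delta)$-differentially private tracker over $\{0,\dots,d\}^2$ that, with probability $1-\beta$, makes at most\footnote{The $\tilde O$ notation hides factors polylogarithmic in $T$, $1/\beta$ and $1/\delta$. Theorem~\ref{thm:polygons} has the full bound.}
$$(2+\xi)\cdot\OPT_K+\tilde O\left(\tfrac{1}{\eps}K\log^{3.5}d\right)$$
mistakes, simultaneously for all $K\ge1$. Here $\OPT_K$ is the least number of reports that contradict a moving polygon of size $K$.
\end{theorem}

The tracker is not told $K$, the velocities, or the times at which the region changes. We also show that $\Omega(\frac1\eps K\log d)$ mistakes are necessary, and that the constant $2$ cannot be lowered. Theorem~\ref{thm:intro} follows from a generic construction that uses no geometry beyond the disjointness of the cells. If up to $\Delta$ cells may overlap at a point, the bound grows by a factor of about $\Delta$.

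Our main idea is to leave the reports in place and to retire \emph{triangles} instead. We view a triangle together with its lifetime as a subset of space-time, called a \emph{piece}. A report is a point of space-time, and it can influence only the pieces that contain it. It is therefore enough to ensure that \emph{every} point of space-time lies in only polylogarithmically many of the pieces that we publish. To this end we scatter random public points, called \emph{pins}, with a density that grows exponentially in the number of published pieces covering a location. A piece that contains too many pins is banned.

This rule also bans true pieces. But the true pieces are disjoint, so a pin harms at most one of them, and a harmed piece can be replaced by copies of itself with shorter lifetimes. Learning these copies causes further mistakes, which cause further pins. We show that this feedback increases the number of mistakes only by a factor close to $1$.

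The second ingredient is a way to publish \emph{changes} in the weights, so that a local correction does not require resampling the whole map. A change caused by a single report would expose it. We therefore pass the updates through buffers that drain at a rate exponential in their content. One report then alters every rate by only a small multiplicative factor.

Sampling from weight increments is familiar from online set cover~\cite{AAABN09}, and exponential prices are a classical means of keeping loads small~\cite{CW89,AAP93}. As far as we know, it is new to use such prices to bound the privacy loss of all individuals without deleting any data.

\section{Preliminaries}

Throughout, $X$ is finite, $T\ge3$, and $Z=X\times[T]$ denotes \emph{space-time}. We write $z_t=(p_t,t)$ for the space-time location of the $t$th report. A mistake is a \emph{false negative} if $\sigma_t=1$ and a \emph{false positive} if $\sigma_t=0$. We identify sets with their indicator functions.

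\subsection{Pieces and Targets}

\begin{definition}
Let $H$ be a finite indexed family of subsets of $Z$. A \emph{piece} is a pair $g=(h,I)$, where $h\in H$ and $I\subseteq[T]$ is a nonempty interval. We treat $g$ as the set $h\cap(X\times I)$. We write $G$ for the family of all pieces and $N=|G|\le|H|T^2$.
\end{definition}

\begin{definition}
A \emph{target of size $K$ and overlap $\Delta$} is a set $c\subseteq Z$ that is a union of at most $K$ pieces, with no point of $Z$ in more than $\Delta$ of them. Its \emph{error} in an execution is $\err(c)=|\{t: c(z_t)\neq\sigma_t\}|$.
\end{definition}

\subsection{Poisson draws}

We write $\Poi(\lambda)$ for the Poisson distribution with mean $\lambda\geq0$. If $Y\sim\Poi(\lambda)$ then $\Ex[e^{sY}]=\exp(\lambda(e^s-1))$. We often use that $e^s-1-s\le s^2$ for $|s|\le1$.

\begin{lemma}\label{lem:poisson}
Let $Y_1,Y_2,\dots$ be such that, given the past, $Y_i\sim\Poi(\lambda_i)$, where $\lambda_i$ is determined by the past. Let $S_j=\sum_{i\le j}Y_i$ and $\Lambda_j=\sum_{i\le j}\lambda_i$. For every $s\in(0,1]$ and $L>0$, with probability at least $1-2e^{-L}$,
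$$|S_j-\Lambda_j|\le s\Lambda_j+L/s\qquad\text{for all }j.$$
\end{lemma}

\begin{proof}
For $r=\pm s$, the process $\exp(rS_j-(e^r-1)\Lambda_j)$ is a nonnegative martingale of mean $1$. By Ville's maximal inequality, it ever reaches $e^L$ with probability at most $e^{-L}$. If it does not, then $r(S_j-\Lambda_j)\le L+(e^r-1-r)\Lambda_j\le L+s^2\Lambda_j$ for all $j$.
\end{proof}

\section{A Generic Construction via Winnow}\label{sec:generic}

Fix $\eps,\delta,\beta\in(0,1)$, a slack parameter $\xi\in(0,\frac1{10}]$, and an integer bound $\Delta\ge1$ on the overlap. On a first reading one may take $\Delta=1$ and $\xi=\frac1{10}$. Algorithm \alg{} uses the following parameters, whose constants we have not optimized:
\begin{equation}\label{eq:params}
\begin{gathered}
L=\left\lceil100+4\ln\frac{\Delta N|Z|}{\xi\beta\delta}\right\rceil,\qquad
\theta=\frac{10^6\Delta L^3}{\xi^3},\qquad
B=\frac{10^{10}\Delta^2L^5}{\xi^4},\qquad
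\gamma=\frac{32L}{B},\\
\kappa=\frac{\eps}{23\sqrt{B\ln(2/\delta)}},\qquad
\tau=1+\frac{\ln T}{\kappa},\qquad
\eta=\frac{\xi}{\tau}.
\end{gathered}
\end{equation}
Here $\theta$ and $\eta$ are the threshold and the learning rate of Winnow, $\tau$ is the capacity of a buffer, and $B$ limits how often a point is covered. Substitution gives
\begin{equation}\label{eq:facts}
\sqrt{BL}=\frac{\xi\theta}{10},\qquad
\Delta\gamma\theta L\le\frac{\xi}{300},\qquad
\eta\le\kappa\le\frac{1}{\sqrt B}\le\frac{\xi}{10^5L},\qquad
1+\ln(NB)\le2L.
\end{equation}

\begin{algorithm}[t]
\caption{\textbf{\alg}}

\textbf{Settings:} A family $G$ of $N$ pieces, the parameters~(\ref{eq:params}), and the drain rate $\phi(u)=\frac1Te^{\kappa(u-1)}$.

\smallskip
\textbf{Hidden state:} For every $g\in G$, a weight $w(g)=1/N$ and two buffers $u(g)=v(g)=1$.

\smallskip
\textbf{Public state:} Multisets $P^+,P^-$ of pieces and a multiset $Q$ of pins (points of $Z$), all initially empty. Counting with multiplicity, $n^\pm(z)$ is the number of members of $P^\pm$ that contain $z$, and $Q(g)$ is the number of pins in $g$. Let $\mu(z)=e^{\gamma n^+(z)}/|Z|$.

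\smallskip
For $t=1$ to $T$:
\begin{enumerate}[leftmargin=25pt,rightmargin=10pt,itemsep=1pt,topsep=2pt]
\item Publish the map $f_t$, where $f_t(p)=1$ iff $n^+(p,t)-n^-(p,t)\ge\theta$.

\item\label{step:report} Receive a report. On a false negative, add $1$ to $u(g)$ for every $g\ni z_t$. On a false positive, add $1$ to $v(g)$ for every $g\ni z_t$.

\item\label{step:up} For every $g\in G$: let $a=\phi(u(g))$, subtract $a$ from $u(g)$, and multiply $w(g)$ by $e^{\eta a}$. Add $\Poi(\lambda)$ copies of $g$ to $P^+$, where $\lambda$ is the increase in $w(g)$.

\item\label{step:pins} For every $z\in Z$: add $\Poi(\lambda)$ copies of $z$ to $Q$, where $\lambda$ is the increase in $\mu(z)$ caused by Step~\ref{step:up}.

\item\label{step:down} For every $g\in G$: let $b=\phi(v(g))$, subtract $b$ from $v(g)$, and multiply $w(g)$ by $e^{-\eta b}$. If $Q(g)>L$, then \emph{ban} $g$ by setting $w(g)=0$. Add $\Poi(\lambda)$ copies of $g$ to $P^-$, where $\lambda$ is the total decrease in $w(g)$ in this step.
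\end{enumerate}
\end{algorithm}

Nothing is ever removed from $P^+$. A decrease in weight, even one caused by a ban, is published through a fresh draw into $P^-$. This prevents an adversary who sees the samples from biasing them by attacking exactly the pieces that were drawn.

\begin{observation}\label{obs:buffers}
The function $u\mapsto u-\phi(u)$ is nondecreasing and $1$-Lipschitz on $(-\infty,\tau]$. All buffers stay in $[0,\tau]$, and every drained amount is at most $1$.
\end{observation}

\begin{proof}
We have $\phi(\tau)=1$, so on this range the derivative $1-\kappa\phi(u)$ lies in $[0,1]$. We show by induction that a buffer lies in $[1-t/T,\tau-1]$ after round $t$. This holds for $t=0$. After Step~\ref{step:report} of round $t$ the buffer lies in $[1-(t-1)/T,\tau]$. Draining is monotone, takes $\tau$ to $\tau-1$, and lowers the left endpoint by at most $\phi(1)=1/T$.
\end{proof}

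Write $w(z)=\sum_{g\ni z}w(g)$, and $\mu(A)=\sum_{z\in A}\mu(z)$ for $A\subseteq Z$. Their initial values satisfy $w_0(z)\le1$ and $\mu_0(A)\le1$. Let $V^+$ and $V^-$ be the sums of the means of all draws made so far in Steps~\ref{step:up} and~\ref{step:down}, respectively. Let $\Lambda^+(z)$ and $\Lambda^-(z)$ be the same sums, restricted to pieces that contain $z$. Thus
\begin{equation}\label{eq:telescope}
0\le w(z)=w_0(z)+\Lambda^+(z)-\Lambda^-(z).
\end{equation}
Let $\EEE$ be the event that the following hold throughout the execution:
\begin{align}
|n^\pm(z)-\Lambda^\pm(z)|&\le\sqrt{L/B}\cdot\Lambda^\pm(z)+\sqrt{BL}&&\text{for all }z\in Z,\label{eq:E1}\\
|Q(A)-(\mu(A)-\mu_0(A))|&\le\tfrac12(\mu(A)-\mu_0(A))+2L&&\text{for all }A\in G\cup\{Z\},\label{eq:E2}\\
|P^\pm|&\le\tfrac32V^\pm+2L.\label{eq:E3}
\end{align}
These are $2|Z|+N+3$ instances of Lemma~\ref{lem:poisson}, with $s=\sqrt{L/B}$ or $s=\frac12$. Hence, against every adversary,
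\begin{equation}\label{eq:good}
\Pr[\EEE]\ge1-12N|Z|e^{-L}\ge1-\beta\delta/2.
\end{equation}

The next claim is the reason for having pins. It makes no assumption on the reports, and we use it for both utility and privacy.

\begin{claim}\label{claim:cap}
On $\EEE$ the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item At the start of a round, every piece $g$ that is not banned has $\mu(g)\le7L$.
\item For every $z$, the quantity $\Lambda^+(z)$ grows by at most $\eta B$ in one round, and $\Lambda^+(z)$, $\Lambda^-(z)$ and $w(z)$ never exceed $B$.
\item For every $z$, at all times, $|n^\pm(z)-\Lambda^\pm(z)|\le\xi\theta/5$.
\end{enumerate}
\end{claim}

\begin{proof}
A piece that is not banned at the start of a round has $Q(g)\le L$. By~(\ref{eq:E2}) we get $\frac12(\mu(g)-1)-2L\le L$, which gives (i).

For (ii), consider the start of a round in which $\Lambda^+(z)$ grows. Some piece that contains $z$ is not banned, so $e^{\gamma n^+(z)}=|Z|\mu(z)\le7L|Z|\le e^{2L}$. Hence $n^+(z)\le2L/\gamma=B/16$. Since $\sqrt{L/B}\le1/16$, inequality~(\ref{eq:E1}) gives
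$$\Lambda^+(z)\le2\left(n^+(z)+\sqrt{BL}\right)\le B/4,$$
and so $w(z)\le1+B/4\le B/2$ by~(\ref{eq:telescope}). As drained amounts are at most $1$, the growth of $\Lambda^+(z)$ in this round is at most $(e^\eta-1)w(z)\le\eta B$. Therefore $\Lambda^+(z)$ never exceeds $B/4+\eta B\le B/2$. By~(\ref{eq:telescope}), neither $\Lambda^-(z)$ nor $w(z)$ exceeds $1+B/2\le B$.

Finally, (ii) and~(\ref{eq:E1}) bound the deviation in (iii) by $2\sqrt{BL}=\xi\theta/5$.
\end{proof}

\subsection{Utility analysis of \alg}

Let $M^+$ and $M^-$ be the total numbers of false negatives and false positives. In the statements of this subsection, $V^+$ and $Q$ denote their values at the end of the execution. We bound the movement of the weights by $M^+$, the number of pins by the movement, and then $M^+$ by the number of pins.

\begin{claim}\label{claim:movement}
On $\EEE$ we have $V^+\le1+e^{3\xi}\eta\theta M^+$ and $M^-\le e^{7\xi}M^++1/\eta$.
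\end{claim}

\begin{proof}
By~(\ref{eq:telescope}) and Claim~\ref{claim:cap}(iii), we have $|n^+(z)-n^-(z)-w(z)|\le1+2\xi\theta/5\le\xi\theta$. Hence $w(z_t)\le(1+\xi)\theta$ at a false negative, and $w(z_t)\ge(1-\xi)\theta$ at a false positive. Recall also that $\eta u(g),\eta v(g)\in[0,\xi]$ and that $\eta\le\xi$.

Consider the nonnegative potential
$$\Psi=\sum_g w(g)\left(e^{\eta u(g)}-1\right),$$
which is initially at most $1$. A false negative increases it by at most $e^\xi(e^\eta-1)(1+\xi)\theta\le e^{3\xi}\eta\theta$, and a false positive does not change it. Step~\ref{step:up} preserves each $w(g)e^{\eta u(g)}$, so it decreases $\Psi$ by exactly the amount that it adds to $V^+$. Step~\ref{step:down} cannot increase $\Psi$. This proves the first inequality.

Next consider the nonnegative potential
$$\Phi=\sum_g w(g)e^{-\eta v(g)},$$
which is also initially at most $1$. A false positive decreases it by at least $e^{-\xi}(1-e^{-\eta})(1-\xi)\theta\ge e^{-4\xi}\eta\theta$, and a false negative does not change it. Step~\ref{step:up} increases $\Phi$ by at most the amount that it adds to $V^+$. Step~\ref{step:down} either preserves a term or sets it to zero. Hence
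$$e^{-4\xi}\eta\theta M^-\le1+V^+\le2+e^{3\xi}\eta\theta M^+,$$
and the second inequality follows since $2e^{4\xi}\le\theta$.
\end{proof}

\begin{claim}\label{claim:pins}
On $\EEE$ we have $|Q|\le\frac{\xi\eta}{3\Delta}M^++3L$.
\end{claim}

\begin{proof}
Fix a round, let $\mu$ denote its value at the start of the round, and let $j(z)$ be the increase in $n^+(z)$ during the round. By Claim~\ref{claim:cap}(ii) and (iii) we have $j(z)\le\eta B+2\xi\theta/5$. So~(\ref{eq:facts}) gives $\gamma j(z)\le32\eta L+\gamma\theta\le1$. The increase in $\mu(Z)$ is therefore
$$\sum_z\mu(z)\left(e^{\gamma j(z)}-1\right)\le2\gamma\sum_z\mu(z)j(z)=2\gamma\sum_g\mu(g),$$
where the last sum ranges over the copies added to $P^+$ in this round. None of these pieces was banned, so each has $\mu(g)\le7L$. Summing over the rounds, at the end of the execution $\mu(Z)-\mu_0(Z)\le14\gamma L|P^+|$. Now (\ref{eq:E2}), (\ref{eq:E3}) and the bound $V^+\le1+2\eta\theta M^+$ from Claim~\ref{claim:movement} give
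$$|Q|\le21\gamma L\left(\tfrac32V^++2L\right)+2L\le63\gamma\theta L\cdot\eta M^++3L,$$
where we used $21\gamma(\frac32+2L)\le1$. By~(\ref{eq:facts}), $63\gamma\theta L\le\xi/(3\Delta)$.
\end{proof}

\begin{claim}\label{claim:falseNegatives}
On $\EEE$, for every $K\ge\Delta$ and every target $c$ of size $K$ and overlap $\Delta$,
$$(1-\xi)M^+\le\Delta\cdot\err(c)+11KL/\eta.$$
\end{claim}

\begin{proof}
For a piece $g$, let $m^+(g)$ and $m^-(g)$ count the false negatives and the false positives with $z_t\in g$. The total amounts drained from its two buffers are $1+m^+(g)-u(g)$ and $1+m^-(g)-v(g)$. So if $g$ is never banned, then at the end
$$w(g)=\frac1N\exp\Big(\eta\big(m^+(g)-m^-(g)-u(g)+v(g)\big)\Big)\ge\frac1N\exp\Big(\eta\big(m^+(g)-m^-(g)\big)-1\Big).$$
If $g$ is nonempty then $w(g)\le B$ by Claim~\ref{claim:cap}(ii), and otherwise $m^+(g)=0$. In both cases, by~(\ref{eq:facts}),
\begin{equation}\label{eq:perPiece}
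m^+(g)\le m^-(g)+2L/\eta\qquad\text{whenever $g$ is never banned.}
\end{equation}

We now split each piece $g=(h,I)$ of $c$ into pieces that are never banned. Scan the rounds $t\in I$ in order, and count the pins of the final multiset $Q$ that lie in $h\cap(X\times\{t\})$. Whenever the running count exceeds $L$, cut the current round out of $I$ and reset the count to zero. At most $Q(g)/L$ rounds are cut. What remains of $I$ consists of at most $Q(g)/L+1$ intervals $J$. Each \emph{subpiece} $(h,J)$ belongs to $G$ and contains at most $L$ pins, so it is never banned.

Every pin lies in at most $\Delta$ pieces of $c$. In total, then, there are at most $\Delta|Q|/L$ cut rounds and at most $K+\Delta|Q|/L$ subpieces.

A false negative lies outside $c$, or occurs in a cut round, or lies in a subpiece. False negatives outside $c$ are errors of $c$. So are false positives inside $c$, and each of those lies in at most $\Delta$ subpieces. Summing~(\ref{eq:perPiece}) over the subpieces, we obtain
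$$M^+\le\Delta\cdot\err(c)+\frac{\Delta|Q|}{L}+\left(K+\frac{\Delta|Q|}{L}\right)\frac{2L}{\eta}\le\Delta\cdot\err(c)+\frac{2KL}{\eta}+\frac{3\Delta|Q|}{\eta}.$$
By Claim~\ref{claim:pins}, the last term is at most $\xi M^++9\Delta L/\eta\le\xi M^++9KL/\eta$.
\end{proof}

\subsection{Privacy analysis of \alg}

\begin{claim}\label{claim:privacy}
Algorithm \alg{} is $(\eps,\delta)$-differentially private, even if the adversary sees the outcome of every Poisson draw.
\end{claim}

Here is the idea. Once we condition on the public outcomes, the two worlds have the same maps and the same bans. They therefore agree on which of the other reports are mistakes, and the changed report does not set off a cascade. It affects only the pieces that contain it, and it changes the means of their draws by a factor of $e^{O(\kappa)}$. There are very many such draws, but by Claim~\ref{claim:cap} their means add up to $O(B)$. The privacy loss is then that of $O(B)$ mechanisms with parameter $O(\kappa)$, which is about $\kappa\sqrt{B\log(1/\delta)}$. In particular, it does not depend on the size of the target.

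\begin{proof}[Proof of Claim~\ref{claim:privacy}]
By fixing its coins, we may assume that the adversary is deterministic. Order the Poisson draws in a fixed way within each step, and call the sequence of their outcomes the \emph{transcript}. A prefix of the transcript determines the state of the algorithm in each world. In particular it determines the means $\lambda$ and $\lambda'$ of the next draw in worlds $0$ and $1$. Let $t^*$ be the round with two reports, and let $z,z'$ be their space-time locations.

\paragraph{Comparing the means.}
Fix a prefix. The maps, the pins and the bans are the same in both worlds. So are the means in Step~\ref{step:pins}, and so are the buffer increments in every round other than $t^*$. Thus $\lambda=\lambda'$, except possibly for draws in Steps~\ref{step:up} and~\ref{step:down}, from round $t^*$ on, for a piece $g$ that contains $z$ or $z'$ and was not banned in an earlier round.

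Consider such a piece, and one of its two buffers. If this buffer gets the same increment in round $t^*$ in both worlds, then its values always coincide. Otherwise it is larger by $1$ in one world just after the increment. By Observation~\ref{obs:buffers}, this difference stays in $[0,1]$ from then on. The difference between the total amounts drained is $1$ minus the difference between the buffers, so it also lies in $[0,1]$. Consequently, up to the moment of a ban, the values of $\ln w(g)$ in the two worlds differ by at most $2\eta$.

In terms of the values just before the step, the mean of a draw for $g$ is
$$w(g)\left(e^{\eta\phi(u(g))}-1\right),\qquad w(g)\left(1-e^{-\eta\phi(v(g))}\right),\qquad\text{or}\qquad w(g).$$
The last case occurs when $g$ is being banned, and the same case applies in both worlds. Writing $a=\eta\phi(u)\in(0,1]$, we have
$$0\le\frac{\mathrm d}{\mathrm du}\ln(e^a-1)=\frac{\kappa a}{1-e^{-a}}\le2\kappa,\qquad
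0\le\frac{\mathrm d}{\mathrm du}\ln(1-e^{-a})=\frac{\kappa a}{e^a-1}\le\kappa.$$
Hence, whenever $\lambda\ne\lambda'$, both are positive and $r=\ln(\lambda/\lambda')$ satisfies $|r|\le2\eta+2\kappa\le4\kappa$.

\paragraph{Adding up the losses.}
Let $\ell$ be the logarithm of the ratio between the probabilities of the full transcript in worlds $0$ and $1$. A draw with $\lambda\neq\lambda'$ and outcome $Y$ contributes $Yr-\lambda+\lambda'$ to $\ell$, and the other draws contribute nothing. Let $s=2\ln(2/\delta)/\eps$, so that $s\ge1$ and $4\kappa s\le1$. In world $0$, given the prefix,
$$\ln\Ex\left[e^{s(Yr-\lambda+\lambda')}\right]=\lambda(e^{sr}-1-sr)+s\lambda(e^{-r}-1+r)\le(s^2+s)r^2\lambda\le32s^2\kappa^2\lambda.$$
Let $\Lambda$ be the sum of $\lambda$ over all draws with $\lambda\ne\lambda'$. Taking conditional expectations one draw at a time gives
$$\Ex_0\left[\exp\left(s\ell-32s^2\kappa^2\Lambda\right)\right]\le1.$$
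Claim~\ref{claim:cap}(ii) applies to all points of $Z$ at once. So on the event $\EEE$ of world $0$,
$$\Lambda\le\Lambda^+(z)+\Lambda^-(z)+\Lambda^+(z')+\Lambda^-(z')\le4B.$$
Our choice of $\kappa$ gives $128s^2\kappa^2B=\frac{256}{529}s\eps\le s\eps/2$. By Markov's inequality and~(\ref{eq:good}),
$$\Pr\nolimits_0[\ell>\eps]\le\Pr\nolimits_0[\ell>\eps\text{ and }\Lambda\le4B]+\delta/2\le e^{-s\eps/2}+\delta/2=\delta.$$
For every set $F$ of transcripts, we conclude that $\Pr_0[F]\le e^\eps\Pr_1[F]+\Pr_0[\ell>\eps]\le e^\eps\Pr_1[F]+\delta$.
\end{proof}

By Claims~\ref{claim:movement} and~\ref{claim:falseNegatives}, on $\EEE$ the total number of mistakes is at most
$$\frac{1+e^{7\xi}}{1-\xi}\left(\Delta\cdot\err(c)+\frac{11KL}{\eta}\right)+\frac1\eta,$$
and the leading fraction is at most $2+14\xi$. Substituting the value of $\eta$, and using Claim~\ref{claim:privacy}, we arrive at the following theorem.

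\begin{theorem}\label{thm:generic}
For every finite $X$ and $H$, algorithm \alg{} is $(\eps,\delta)$-differentially private. Against every adversary, with probability at least $1-\beta$, it makes at most
$$(2+14\xi)\Delta\cdot\err(c)+O\left(\frac{\Delta K}{\eps\xi^3}\cdot\log^{3.5}\left(\frac{\Delta|H||X|T}{\xi\beta\delta}\right)\cdot\log T\cdot\sqrt{\log\frac2\delta}\right)$$
mistakes, simultaneously for all $K\ge\Delta$ and all targets $c$ of size $K$ and overlap $\Delta$.
\end{theorem}

\section{Moving Polygons in the Plane}\label{sec:polygons}

From now on $X=\{0,1,\dots,d\}^2$ with $d\geq1$. We need a family $H$ that is rich enough to express motion, and a way to run \alg{} without enumerating $G$ or $Z$.

\begin{definition}
A \emph{moving cell} consists of an interval $I\subseteq[T]$ and one, two or three \emph{corners}. A corner is an affine function $q_i:\R\to\R^2$, and the points $q_i(t)$ must be affinely independent for every real $t\in[\min I,\max I]$. In a round $t\in I$ the cell occupies the relative interior of the convex hull of these points. In other rounds it is empty.

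A \emph{moving polygon of size $K$ and overlap $\Delta$} is a union of at most $K$ moving cells, such that in every round each grid point is occupied by at most $\Delta$ of them. We view it as a subset of $Z$. When the overlap is not mentioned, it is $1$.
\end{definition}

The positions and the velocities of the corners are arbitrary real numbers.

\begin{example}
A closed polygonal region with $k$ edges has a triangulation with $O(k)$ triangles, edges and vertices. Their relative interiors are disjoint, so the region is a moving polygon of size $O(k)$. This remains so if every vertex moves at its own constant velocity, as long as the triangulation stays valid. Flipping a diagonal creates three cells, and changing the velocity of a vertex creates as many cells as are incident to it. A union of $m$ simple polygons with $k$ edges in total, which may cross one another arbitrarily, has size $O(k)$ and overlap $m$.
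\end{example}

For $z=(x,y,t)\in Z$ define $\chi(z)=(1,x,y,t,xt,yt,t^2)$, and let $R=7!\,(dT^2)^7$. We take $H$ to be the family of sets
$$\left\{z\in Z:\langle a_i,\chi(z)\rangle\ge0\text{ for }i=1,2,3,4\right\},$$
indexed by four integer vectors $a_1,\dots,a_4\in[-R,R]^7$. Note that $\log|H|=O(\log(dT))$.

\begin{observation}\label{obs:cells}
Every moving cell coincides on $Z$ with a piece.
\end{observation}

\begin{proof}
Let $p=(x,y)$. The expressions
$$\det\big(q_j(t)-q_i(t),\,p-q_i(t)\big),\qquad\big\langle q_j(t)-q_i(t),\,p-q_i(t)\big\rangle,$$
and the two coordinates of $p-q_i(t)$, are all linear in $\chi(z)$. An open triangle is defined by the signs of three determinants, and its orientation does not change during its lifetime. An open segment is defined by one vanishing determinant and two positive inner products. A point is defined by two equations. So during its lifetime every cell is defined by at most four strict or weak linear inequalities in $\chi(z)$.

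Let $A\subseteq Z$ be the solution set of one such inequality. Since $Z$ is finite and $\chi$ has a constant coordinate, the system
$$\langle a,\chi(z)\rangle\ge0\quad(z\in A),\qquad\langle a,\chi(z)\rangle\le-1\quad(z\notin A)$$
has a real solution. The vectors $\chi(z)$ span $\R^7$, so the polyhedron of solutions has a vertex, which is determined by seven independent tight constraints. Multiply this vertex by the absolute value of their determinant, a positive integer. The result is still a solution, and by Cramer's rule it is an integer vector in $[-R,R]^7$.
\end{proof}

\subsection{Running time of \alg}

As in~\cite{MW98,KMMS19}, we group together hypotheses that behave alike on the points seen so far. We count arithmetic on weights (including exponentials), and exact draws from Poisson and finite distributions, as elementary operations. We use the following result.

\begin{theorem}[Barvinok~\cite{Bar94}]\label{thm:barvinok}
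For every fixed $m$, the number of integer points in a rational polytope in $\R^m$, given by linear inequalities, can be computed in time polynomial in the length of its description.
\end{theorem}

Counting also lets us draw a uniform integer point of the polytope. We repeatedly halve the range of a coordinate, and choose a half with probability proportional to its count.

\begin{claim}\label{claim:time}
With the above family $H$, algorithm \alg{} can be implemented so that on $\EEE$ its running time is polynomial in $T$, $L$, $\Delta$ and $1/\xi$.
\end{claim}

\begin{proof}
On $\EEE$ we have $V^+\le1+2\eta\theta T$, and $V^-\le1+V^+$ since weights are nonnegative. By~(\ref{eq:E3}) and Claim~\ref{claim:pins}, the multisets $P^+$, $P^-$ and $Q$ have polynomial size. We store them explicitly, and the first two represent the map. It remains to carry out the draws. To make independent $\Poi(\lambda)$ draws for all members of a set $A$, it suffices to draw one number from $\Poi(\lambda|A|)$, and then that many independent uniform members of $A$.

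For Steps~\ref{step:up} and~\ref{step:down}, let $S\subseteq Z$ consist of the locations of the reports and the pins so far. The hidden state of a piece depends only on its intersection with $S$, and can be computed from this intersection by replaying the execution. The hyperplanes $\{a:\langle a,\chi(z)\rangle=-\frac12\}$, for $z\in S$, contain no integer points. They cut $[-R,R]^7$ into $O(|S|^7)$ polytopes, which can be listed in polynomial time. Group the pieces according to their interval and the four polytopes that contain $a_1,\dots,a_4$. There are polynomially many groups, and all pieces in a group have the same mean. Each group is a product set, so Theorem~\ref{thm:barvinok} lets us compute its size and sample from it.

For Step~\ref{step:pins}, handle each slice $X\times\{t'\}$ separately. Every vector $a$ that defines a member of $P^+$ gives an equation $\langle a,\chi(x,y,t')\rangle=-\frac12$. Its solution set is either empty or a line that avoids the grid. These lines cut $[0,d]^2$ into polynomially many convex polygons. On the grid points of each polygon, both the old and the new values of $n^+$ are constant, and hence so is the mean. We count and sample as before.
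\end{proof}

Theorem~\ref{thm:generic}, applied with $\xi/14$ in place of $\xi$, together with Observation~\ref{obs:cells} and Claim~\ref{claim:time}, gives our main result. Theorem~\ref{thm:intro} is the case $\Delta=1$.

\begin{theorem}\label{thm:polygons}
For all $\eps,\delta,\beta,\xi\in(0,1)$ and every integer $\Delta\ge1$, there is an $(\eps,\delta)$-differentially private tracker over $\{0,\dots,d\}^2$ for which the following holds against every adversary, with probability at least $1-\beta$. The tracker runs in time polynomial in $T$, $\Delta$, $1/\xi$ and $\log\frac{d}{\beta\delta}$. For every $K\ge\Delta$ and every moving polygon $c$ of size $K$ and overlap $\Delta$, its number of mistakes is at most
$$(2+\xi)\Delta\cdot\err(c)+O\left(\frac{\Delta K}{\eps\xi^3}\cdot\log^{3.5}\left(\frac{\Delta dT}{\xi\beta\delta}\right)\cdot\log T\cdot\sqrt{\log\frac2\delta}\right).$$
\end{theorem}

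\section{Lower Bounds}

Two standard arguments show that the bound of Theorem~\ref{thm:intro} can be improved only in its logarithmic factors. First, an adversary may report the same location in every round, always contradicting the map. The tracker makes $T$ mistakes, while either the empty region or that single point has error at most $T/2$. Letting $T$ grow, the coefficient of $\OPT_K$ cannot be less than $2$. For the second term we use group privacy.

\begin{claim}
Let $\eps\le1$, $\delta\le\eps/6$ and $k\le d$. For every $(\eps,\delta)$-differentially private tracker there are a stationary union of $k$ disjoint rectangles and a fixed sequence of correct reports on which the expected number of mistakes is $\Omega\left(\min\left\{T,\frac1\eps k\log d\right\}\right)$.
\end{claim}

\begin{proof}
Let $m=\lfloor\log_2(d+1)\rfloor$ and $r=\lfloor1/\eps\rfloor$. For $i\in[k]$, the $i$th rectangle is $[-\frac12,b_i+\frac12]\times[i-\frac14,i+\frac14]$, where the $b_i$ are independent and uniform in $\{0,\dots,2^m-1\}$. The reports perform a binary search for each $b_i$ in turn, and repeat every query $r$ times. This gives $km$ blocks of $r$ identical reports, which we truncate or pad with correct reports to length $T$. Given the earlier blocks, the location in a block is fixed and its label is a uniform bit.

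Fix the earlier blocks and a round in the current block. Let $\pi_\sigma$ be the probability that the map labels the location $1$ in this round, if the label of the block is $\sigma$. The two histories differ in fewer than $r$ reports. Applying Definition~\ref{def:dp} once for each of them gives $\pi_1\le e\pi_0+e\delta/\eps$. The probability of a mistake is therefore
$$\frac{1-\pi_1+\pi_0}{2}\ge\frac{1-\pi_1+e\pi_0}{2e}\ge\frac{1-e/6}{2e}\ge\frac1{10}.$$
So the expected number of mistakes is at least $\frac1{10}\min\{T,kmr\}$, and some choice of $b_1,\dots,b_k$ attains this.
\end{proof}

For moving polygons the restriction $k\le d$ is not needed, as the rectangles can appear one after another in the same row.

\section{Conclusion and Future Work}

We have shown that the nearly linear dependence on the number of edges, obtained in~\cite{KMMS19} for a single i.i.d.\ sample, persists when the polygon moves, the map is public at all times, and the reports are adversarial and partly false. Two gaps remain. Our upper bound has $\log^{3.5}d$ where the lower bound has $\log d$. We also pay a factor $\Delta$ for overlap, which is free in~\cite{KMMS19}, so that for a union of $k$ arbitrary triangles our bound is quadratic in $k$. The reason is that one pin may then harm many true pieces. We do not know whether such unions can be tracked privately with a number of mistakes nearly linear in $k$.

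\end{document}
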